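# Learning from Cover-Time Rounds: A Counterexample to Asynchronous Speedy Q-Learning and the Minimax Rate under a Bounded Expected Cover Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the optimal action-value function from one trajectory that visits all $n$ state-action pairs within expected time $L$. With $\beta=1/(1-\gamma)$, asynchronous speedy Q-learning (SQL) was reported to reach accuracy $\epsilon$ in $\tilde O(L\beta^4/\epsilon^2)$ steps. We show that this is false: on a two-state problem with $L=3$, the algorithm converges almost surely to a wrong limit. For stationary behavior policies, we find the exact range of the underlying bias and show that omitting the last visit to each revisited pair in a round removes it. We then prove that the minimax number of steps, at confidence $1-\delta$ and over possibly history-dependent behavior policies, is $\Theta\big(L\min(L,\beta)\beta^2\log(n/\delta)/\epsilon^2\big)$. This holds for $4\le n\le L$, $L\ge80$, $\gamma\ge1/2$, $\epsilon\le\beta/60$ and $\delta\le1/8$. Under uniformly random exploration with at least two actions per state and $n\le e^\beta$, the factor $\log(n/\delta)$ becomes $\log(1/\delta)$.

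## 1. Introduction

A reinforcement learning (RL) agent without a simulator must learn from the trajectory of a behavior policy. A classical measure of the quality of that trajectory is its cover time, the time it takes to try every state-action pair. The asynchronous SQL algorithm of Azar et al. (2011) is built on this notion. It cuts the trajectory into rounds, each of which ends as soon as all pairs have been tried. It averages the samples of each pair within a round and then makes one synchronous update. Theorem 3 and Corollary 5 of that paper state that $O\big(L\beta^4\log(1/\delta)\log(n/\delta)/\epsilon^2\big)$ steps suffice. The bound has since served as a benchmark (Li et al., 2022, Table 1).

In this paper, we ask how far this bound can be improved. The first answer is that it must be corrected. Its proof treats the average over a round as an unbiased estimate of the Bellman operator, but the number of samples in a round depends on the samples. Suppose that a state is left with probability $1/2$, and that the round ends right after it is left. If this takes $N$ attempts, the round reports the exit probability $1/N$, and

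$$\mathbb E[1/N]=\sum_{j\ge1}\frac{2^{-j}}{j}=\log 2\ne\frac12 .$$

Averaging over rounds does not remove this error. We show that the limiting error can be almost the whole range $\beta$ of the values. The counterexample does not affect synchronous SQL.

The second answer is the optimal rate for this sampling model, up to universal constants in the parameter range given in the abstract. The factor $L\beta^4$ can be replaced by $L\min(L,\beta)\beta^2$ and by nothing smaller. In particular, for long horizons the optimal dependence on the cover time is quadratic.

The third answer concerns the factor $\log n$. It is necessary for a policy that cycles through the actions. For a stationary policy that explores at random, it disappears from the leading term. The reason is an inequality of Kraft type: if many pairs are rarely visited, the cover time is already large enough to pay for the union bound over them.

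Section 2 fixes the notation. Section 3 describes the algorithms, states the results and compares them with earlier work. Section 4 presents the examples, Section 5 contains the proofs, and Section 6 lists open questions.

## 2. Preliminaries

A discounted Markov decision process (MDP) has states $\mathcal X$, action sets $\mathcal A(x)$, state-action pairs $\mathcal Z$, a transition kernel $P$, a known reward function $r$ and a discount factor $\gamma\in(0,1)$. Among our examples, only the one in Theorem 3(c) has action sets that vary with the state. We write $\|\cdot\|$ for the supremum norm, $Pf(z)=\sum_yP(y|z)f(y)$ and $\mathcal MQ(x)=\max_aQ(x,a)$. The optimal values satisfy $Q^*=r+\gamma PV^*$ and $V^*=\mathcal MQ^*$. Logarithms are natural.

**Assumption A1 (MDP regularity)** *There are at most $n$ state-action pairs, and $0\le r\le1$.*

A behavior policy $\pi$, which may depend on the history, generates the pairs $Z_t=(X_t,A_t)$ for $t\ge0$. Let $\mathcal H_t=\sigma(Z_0,\dots,Z_{t-1},X_t)$. After $T$ steps the learner has observed $\mathcal H_T$.

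**Definition 1 (Cover time and rounds)** *Let $\tau_t$ be the least $s\ge1$ with $\{Z_t,\dots,Z_{t+s-1}\}=\mathcal Z$. Set $t_0=0$ and $t_{k+1}=t_k+\tau_{t_k}$. Round $k$ consists of the steps $t_k,\dots,t_{k+1}-1$, and $K(T)=\max\{k:t_k\le T\}$ is the number of completed rounds.*

**Assumption A2 (Bounded expected cover time)** *For every initial state and every $t$, $\mathbb E[\tau_t\mid\mathcal H_t]\le L$ almost surely.*

For stationary policies this is the assumption of Azar et al. (2011). In that case $(Z_t)$ is an irreducible Markov chain, and we denote its stationary distribution by $\mu$. A2 forces $|\mathcal Z|\le L$. Throughout, we write

$$H=\min(L,\beta).$$

**Definition 2 (Soft policy)** *For $\rho\in(0,1]$, a policy is $\rho$-soft if it is stationary, every state has at least two actions, and $\pi(a|x)\ge\rho/|\mathcal A(x)|$ for all $(x,a)$.*

Uniform exploration is the case $\rho=1$. A fixed policy that takes a uniformly random action with probability $\rho$ satisfies the last condition.

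## 3. Learning from Cover-Time Rounds

### 3.1 Asynchronous SQL and Two Corrections

Suppose that the pair $z$ is visited $N\ge1$ times in round $k$, with next states $Y_1,\dots,Y_N$. We consider three definitions of the empirical kernel $P_k(\cdot|z)$.

- **Every-visit:** the empirical distribution of $Y_1,\dots,Y_N$.
- **First-visit:** the point mass at $Y_1$.
- **All-but-last:** the empirical distribution of $Y_1,\dots,Y_{N-1}$ if $N\ge2$, and the point mass at $Y_1$ if $N=1$.

Let $\mathcal T_kQ=r+\gamma P_k\mathcal MQ$. Starting from $Q_{-1}=Q_0$ with entries in $[0,\beta]$, SQL computes

$$Q_{k+1}=\frac{k}{k+1}Q_k+\frac1{k+1}\big(k\mathcal T_kQ_k-(k-1)\mathcal T_kQ_{k-1}\big)\tag{1}$$

and returns $Q_{K(T)}$. Every-visit SQL is Algorithm 2 of Azar et al. (2011). The all-but-last rule also needs only $O(n)$ memory: the latest sample of a pair is held back until that pair is visited again.

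We also use the *plug-in estimate* $\widehat Q_T$. It is the optimal action-value function for the kernel $\widehat P$ of transition frequencies over all $T$ steps. Rows of unvisited pairs are arbitrary.

### 3.2 Main Theoretical Results

**Theorem 3 (Inconsistency of asynchronous SQL)** *Each statement below holds almost surely for every-visit SQL, from a specified initial state and under a stationary policy satisfying A2.*

*(a) There is an MDP with two states, one action and $L=3$ on which $\lim_k\|Q_k-Q^*\|\ge\gamma\beta/14$ for every $\gamma$.*

*(b) For every $\zeta>0$ there is an MDP with one action on which $\lim_k\|Q_k-Q^*\|\ge(1-\zeta)\beta$ for all $\gamma$ close enough to $1$.*

*(c) For every $\zeta>0$ there is an MDP on which, for all $\gamma$ close enough to $1$ and all large $k$, the greedy policy of $Q_k$ loses at least $(1-\zeta)\beta$ at the initial state.*

The next result gives the exact range of the bias. For $p\in(0,1)$, define

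$$\phi(p)=\frac{p\log(1/p)}{1-p}.$$

**Theorem 4 (Bias of a round)** *Let A1 and A2 hold, and let $\pi$ be stationary. Fix $z\in\mathcal Z$ and $B\subset\mathcal X$ with $p=P(B|z)\in(0,1)$. The every-visit kernel satisfies*

$$1-\phi(1-p)\le\mathbb E\big[P_k(B|z)\mid\mathcal H_{t_k}\big]\le\phi(p),$$

*and for every $p$ each bound is attained by a two-state MDP. The all-but-last kernel satisfies $\mathbb E[P_k\mid\mathcal H_{t_k}]=P$.*

**Corollary 5 (Performance of corrected SQL)** *Let A1 and A2 hold. Run first-visit SQL under any policy, or all-but-last SQL under a stationary policy. If $T\ge4L\log(4/\delta)$, then with probability at least $1-\delta$,*

$$\|Q_{K(T)}-Q^*\|\le\beta^2\left[\frac{4L}T+\sqrt{\frac{2L\log(4n/\delta)}T}\right].$$

This recovers the reported rate, with one logarithm fewer. The plug-in estimate has a better guarantee.

**Theorem 6 (Upper bounds)** *Let A1 and A2 hold, with $0<\epsilon\le\beta$ and $0<\delta<1$. Then $\|\widehat Q_T-Q^*\|\le\epsilon$ with probability at least $1-\delta$ in each of the following cases.*

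*(a) The policy is arbitrary and*
$$T\ge\frac{64LH\beta^2}{\epsilon^2}\log\frac{4n}\delta .$$

*(b) The policy is $\rho$-soft and*
$$T\ge\frac{64LH\beta^2}{\epsilon^2}\left(5\log\frac3\rho+\log\frac8\delta\right)+4L\log\frac{4n}\delta .$$

Let $T^*_{\rm all}$ be the least $T$ for which some estimator has error at most $\epsilon$, with probability at least $1-\delta$, for every MDP, policy and initial state satisfying A1 and A2. The estimator may be randomized and may know everything except $P$. Define $T^*_{\rm unif}$ in the same way for $1$-soft policies.

**Theorem 7 (Lower bounds)** *Let $4\le n\le L$, $L\ge80$, $\gamma\ge1/2$, $0<\epsilon\le\beta/60$ and $0<\delta\le1/8$. With $c=10^{-6}$,*

$$T^*_{\rm all}\ge c\,\frac{LH\beta^2}{\epsilon^2}\log\frac n\delta,\qquad T^*_{\rm unif}\ge c\,\frac{LH\beta^2}{\epsilon^2}\log\frac1\delta .$$

In this range, Theorems 6 and 7 determine $T^*_{\rm all}$ up to a universal constant. They also determine $T^*_{\rm unif}$ whenever $\log n\le H\beta^2/\epsilon^2$. That condition holds for all $n\le e^\beta$, since then $\log n\le H$.

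### 3.3 Relation to the Existing Results

#### 3.3.1 Bounds for a Single Trajectory

Table 1 lists the closest upper bounds. Some are stated in terms of $\mu_{\min}=\min_z\mu(z)$. We have $1/\mu_{\min}\le L$, and the gap can be large, so those bounds may be smaller than ours on particular instances. The $\beta^4$ lower bounds of Li et al. (2024) and Peng (2026) apply only to Q-learning. To our knowledge, Theorem 7 is the first lower bound for all estimators that is tight jointly in the cover time and the horizon.

| Method | Behavior policy | Leading term |
|---|---|---|
| Q-learning (Li et al., 2022) | stationary, ergodic | $\tilde O(L\beta^5/\epsilon^2)$ |
| Q-learning (Li et al., 2024; Peng, 2026) | stationary, ergodic or irreducible | $\tilde O(\beta^4/(\mu_{\min}\epsilon^2))$ |
| Variance-reduced Q-learning (Li et al., 2022) | stationary, ergodic | $\tilde O(\beta^3/(\mu_{\min}\epsilon^2))$ |
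| Every-visit SQL (Theorem 3) | stationary | inconsistent |
| First-visit SQL (Corollary 5) | any | $O(L\beta^4\log(n/\delta)/\epsilon^2)$ |
| Minimax (Theorems 6 and 7) | any | $\Theta(LH\beta^2\log(n/\delta)/\epsilon^2)$ |
| Minimax (Theorems 6 and 7) | $1$-soft | $\Theta(LH\beta^2\log(1/\delta)/\epsilon^2)$ |

Table 1: Number of steps for small $\epsilon$. The last two rows assume the parameter range of Theorem 7.

#### 3.3.2 Bounds for a Generative Model

With a simulator, the optimal horizon dependence is $\beta^3$ (Azar et al., 2013). Zurek and Chen (2026) obtain sharp logarithms and span-dependent bounds, and show that $\log n$ is necessary under nonadaptive sampling. A trajectory can imitate a simulator at the price of a cover time per sweep; see Lee et al. (2026) for such a reduction with average rewards. Theorem 6(a) is what this reduction suggests, and we include it to match Theorem 7. Theorem 6(b) does not follow in this way, because it relies on the unequal visit counts that the reduction discards.

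#### 3.3.3 Origins of the Techniques

The bias of every-visit Monte Carlo returns was analyzed by Singh and Sutton (1996). There the bias vanishes as episodes are pooled, whereas SQL normalizes each round separately. Dropping a last observation goes back to inverse sampling (Haldane, 1945). The symmetry behind Theorem 4 appears in Diaconis and Freedman (1980), and in the extraction of random bits from Markov chains (Blum, 1986; Zhou and Bruck, 2012).

Lemma 9 is the argument of Azar et al. (2011), made uniform in time. Lemma 10 uses deterministic Bellman envelopes, as Peng (2026) does for Q-learning. Lemma 11 is a coupon-collector bound in the spirit of Matthews (1988), with a different proof. The MDP of Theorem 7 adapts the two-state example of Jaksch et al. (2010).

## 4. Examples

The limits of SQL can be analyzed exactly on our examples, so we report no simulations.

**Lazy Cycle:** There is one action, and the states are $0,1,\dots,\ell$. State $0$ has reward $1$. It moves to state $1$ with probability $p$ and otherwise stays. The other states have reward $0$ and move deterministically along $1\to2\to\dots\to\ell\to0$. The trajectory starts at $0$, and A2 holds with $L=\ell+1/p$. Solving the Bellman equation gives

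$$V^*(0)=\frac{\beta}{1+p(\gamma+\dots+\gamma^\ell)}.\tag{2}$$

**Two Cycles:** A hub state has two actions, both with reward $0$. Action $i\in\{1,2\}$ leads to state $0$ of copy $i$ of the lazy cycle, whose state $\ell$ now leads back to the hub. Copy 1 pays $1$ at its state $0$, copy 2 pays $1$ at its states $1,\dots,\ell$, and all other rewards are $0$. The trajectory starts at the hub, where the behavior policy tosses a fair coin. The two deterministic policies have average rewards

$$g_1(p)=\frac1{1+p(\ell+1)},\qquad g_2(p)=\frac{p\ell}{1+p(\ell+1)}.\tag{3}$$

## 5. Analysis

The proofs proceed in four steps. **(i)** Lemma 8 collects consequences of A2. **(ii)** Lemma 9 shows that SQL solves the MDP whose kernel is the mean of $P_k$. Computing that mean gives Theorems 3 and 4 and Corollary 5. **(iii)** Lemma 10 bounds the plug-in error in terms of visit counts, and Lemma 11 controls the resulting union bound. These give Theorem 6. **(iv)** Section 5.1 proves Theorem 7.

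**Lemma 8 (Consequences of a bounded cover time)** *Under A1 and A2:*

*(a) $\max V^*-\min V^*\le H$ and $\mathbb E\tau_0^2\le2L^2$.*

*(b) $\mathbb P\big(K(T)<T/(4L)\big)\le2e^{-T/(4L)}$.*

*(c) If $\pi$ is stationary, then $L\mu(z)\ge1$, and the number $C_z$ of visits to $z$ in $T$ steps satisfies $\mathbb P\big(C_z<T\mu(z)/4\big)\le2e^{-T/(4L)}$.*

**Proof** (a) From $x$, follow $\pi$ until the hitting time $\sigma$ of $y$, and then act optimally. This gives

$$V^*(x)\ge\mathbb E[\gamma^\sigma]V^*(y)\ge V^*(y)-\mathbb E\sigma\ge V^*(y)-L.$$

Also $0\le V^*\le\beta$, which proves the first claim. Next, $\tau_0^2\le2\sum_{t<\tau_0}(\tau_0-t)\le2\sum_{t<\tau_0}\tau_t$. Since $\{t<\tau_0\}\in\mathcal H_t$, we obtain $\mathbb E\tau_0^2\le2L\,\mathbb E\tau_0\le 2L^2$.

(b) Let $s=e^{1/(2L)}$. Every integer $R\ge1$ satisfies

$$s^R=1+(1-s^{-1})\sum_{j=0}^{R-1}s^{R-j}\le1+\frac1{2L}\sum_{j=0}^{R-1}s^{R-j}.\tag{4}$$

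For an integer $b\geq1$, let $u_b<\infty$ be the supremum over $t$ of the essential supremum of $\mathbb E[s^{\tau_t\wedge b}\mid\mathcal H_t]$. Apply (4) to $R=\tau_t\wedge b$. On the event $\{j<R\}\in\mathcal H_{t+j}$ we have $R-j\le\tau_{t+j}\wedge b$. Hence $u_b\le1+u_b/2$. Letting $b\to\infty$ gives

$$\mathbb E[s^{\tau_t}\mid\mathcal H_t]\le2.\tag{5}$$

The same bound holds at stopping times, by summing over their values. Therefore $\mathbb P(t_k>T)\le2^ke^{-T/(2L)}$. Take $k=\lceil T/(4L)\rceil$.

(c) Suppose $Z_t=z$, and let $R$ be the time until the next visit to $z$. Kac's formula gives $\mathbb ER=1/\mu(z)$. Since $R\le\tau_{t+1}$, we have $L\mu(z)\ge1$. On $\{j<R\}\in\mathcal H_{t+j+1}$ we have $R-j\le\tau_{t+j+1}$, so (4) and (5) give

$$\mathbb Es^R\le1+\frac1{L\mu(z)}\le e^{1/(L\mu(z))}.$$

The first visit takes at most $\tau_0$ steps, and the subsequent return times are independent of it and of each other. Hence

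$$\mathbb P(C_z<m)\le2\exp\left(\frac{m-1}{L\mu(z)}-\frac T{2L}\right).$$

Take $m=\lceil T\mu(z)/4\rceil$. ■

**Lemma 9 (SQL solves the mean MDP)** *Suppose that $\mathbb E[P_k\mid\mathcal H_{t_k}]=\widetilde P$ for all $k$, where $\widetilde P$ is a fixed kernel with optimal action-value function $\widetilde Q$. For every real $k_0>0$, with probability at least $1-\delta$,*

$$\sup_{k\ge k_0}\|Q_k-\widetilde Q\|\le\beta^2\left[\frac1{k_0}+\sqrt{\frac{\log(2n/\delta)}{2k_0}}\right].$$

*In particular, $Q_k\to\widetilde Q$ almost surely.*

**Proof** Put $S_k=kQ_k$, $W_0=\mathcal MQ_0$, and $W_k=\mathcal MS_k-\mathcal MS_{k-1}$ for $k\ge1$. Then (1) reads

$$S_{k+1}=S_k+r+\gamma P_kW_k .$$

If $0\le W_k\le\beta$, then $0\le S_{k+1}-S_k\le\beta$, and so $0\le W_{k+1}\le\beta$. Thus every $W_k$ takes values in $[0,\beta]$.

Define the martingale $E_k=\gamma\sum_{j<k}(P_j-\widetilde P)W_j$. Summing the recursion gives

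$$S_{k+1}=(k+1)r+\gamma\widetilde P(W_0+\mathcal MS_k)+E_{k+1}.$$

Subtract $(k+1)\widetilde Q=(k+1)r+\gamma\widetilde P\big(\mathcal M\widetilde Q+\mathcal M(k\widetilde Q)\big)$. The errors $d_k=\|S_k-k\widetilde Q\|$ then satisfy $d_0=0$ and $d_{k+1}\le\gamma d_k+\beta+\|E_{k+1}\|$. Hence

$$d_k\le\beta^2+\beta\max_{j\le k}\|E_j\|.$$

By Hoeffding's lemma, $\exp(\pm\lambda E_j(z)/\beta-\lambda^2j/8)$ are supermartingales for every $\lambda>0$. Let $\iota=\log(2n/\delta)$. The maximal inequality and a union bound show that, with probability at least $1-\delta$, we have $\|E_j\|\le\beta(\lambda j/8+\iota/\lambda)$ for all $j$. Take $\lambda=\sqrt{8\iota/k_0}$ and divide the bound on $d_k$ by $k$. ■

**Proof of Theorem 3** On the lazy cycle, a round that starts at $0$ ends with the transition $\ell\to0$. The rounds are therefore independent and identically distributed. State $0$ is visited $N$ times, where $N$ is geometric with parameter $p$, and exactly one of these visits leads to state $1$. Thus

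$$\mathbb EP_k(1|0)=\sum_{j\ge1}\frac{p(1-p)^{j-1}}j=\phi(p).$$

The other rows are deterministic. By Lemma 9, $Q_k$ converges almost surely, and its limit at state $0$ is (2) with $\phi(p)$ in place of $p$.

(a) Take $\ell=1$ and $p=1/2$. The limiting error at state $0$ is

$$\frac{\gamma\beta(\log2-1/2)}{(1+\gamma/2)(1+\gamma\log2)}\ge\frac{\gamma\beta}{14}.$$

(b) Take $p=1/(\ell\sqrt{\log\ell})$. As $\ell\to\infty$, we have $p\ell\to0$ and $\phi(p)\ell\ge\sqrt{\log\ell}\to\infty$. For fixed $\ell$ and $\gamma\to1$, the limiting error at state $0$, divided by $\beta$, tends to

$$\frac1{1+p\ell}-\frac1{1+\phi(p)\ell}.$$

This exceeds $1-\zeta$ when $\ell$ is large.

(c) Use the two cycles with the same $p$. A round ends on returning to the hub from the copy that was entered second, so the rounds are again independent and identically distributed. The number of laps of a given copy depends only on the coin tosses, and it equals one with probability $3/4$. Hence the mean kernel is that of the same MDP, with an exit probability $\tilde p\ge\frac34\phi(p)$ in both copies.

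By (3), as $\ell\to\infty$,

$$\big(g_1(p),g_2(p)\big)\to(1,0),\qquad\big(g_1(\tilde p),g_2(\tilde p)\big)\to(0,1).$$

Fix $\ell$ large. As $\gamma\to1$, the value of each policy divided by $\beta$ tends to its average reward. So for $\gamma$ close to $1$, action 2 is the unique greedy action of $\widetilde Q$ at the hub, while its policy loses at least $(1-\zeta)\beta$ in the true MDP. Lemma 9 completes the proof. ■

**Proof of Theorem 4** We condition on $\mathcal H_{t_k}$ throughout. The possible rounds are the sequences of pairs that begin at $X_{t_k}$, contain every pair, and end with a pair that occurs only once.

Consider such a sequence with $N\ge2$ occurrences of $z$, and cut it just before each of them. This produces a possibly empty prefix, $N-1$ complete excursions from $z$, and a final piece. Permuting the complete excursions preserves the first pair, the last pair, and the number of transitions between any two pairs. It therefore maps rounds bijectively to rounds of the same probability. Since $Y_i$ is a function of the $i$th excursion, $Y_1,\dots,Y_{N-1}$ are exchangeable given $N$.

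It follows that the all-but-last kernel has the same mean as the point mass at $Y_1$. By the strong Markov property, that mean is $P(\cdot|z)$.

For the every-visit kernel, exchangeability gives

$$\mathbb EP_k(B|z)=\mathbb E\left[\frac{(N-1)\mathbf 1_B(Y_1)+\mathbf 1_B(Y_N)}N\right].$$

Continue the sequence $Y_1,Y_2,\dots$ beyond the end of the round, and let $J$ be the first index with $Y_J\in B$. Then $J$ is geometric with parameter $p$. If $J=1$, the expression in brackets is at most $1=1/J$. If $J>1$, it equals $\mathbf 1_B(Y_N)/N$, which is at most $1/J$ because $Y_N\in B$ forces $N\ge J$. The mean is therefore at most $\mathbb E[1/J]=\phi(p)$.

Applying this to the complement of $B$ gives the lower bound. Lazy cycles with $\ell=1$ attain the upper bound with $B=\{1\}$ and the lower bound with $B=\{0\}$. ■

**Proof of Corollary 5** Whether step $t$ is the first visit to $z$ in its round is decided before $X_{t+1}$ is drawn. So the first-visit kernel is conditionally unbiased under any policy. Theorem 4 covers the other case. Apply Lemma 9 with $\widetilde P=P$, $k_0=T/(4L)$ and failure probability $\delta/2$, together with Lemma 8(b). ■

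We now turn to the plug-in estimate. The next lemma allows the visit counts to be unequal and to depend on the data.

**Lemma 10 (Logarithmic envelopes)** *Let A1 and A2 hold, let $0<\epsilon\le\beta$, and put $\kappa=\epsilon^2/(16H\beta^2)$. For any deterministic numbers $m_z>0$,*

$$\mathbb P\big(\|\widehat Q_T-Q^*\|>\epsilon\ \text{ and }\ C_z\ge m_z\text{ for all }z\big)\le2\sum_ze^{-\kappa m_z}.$$

**Proof** Let $h=V^*-\min V^*$, which takes values in $[0,H]$ by Lemma 8(a). Put $\xi=\epsilon/(4\beta)\le1/4$ and $\lambda=\xi/(2H)$, so that $\kappa/\lambda=2\xi$. On $[0,H]$ define

$$\psi_\pm(u)=\pm\lambda^{-1}\log(1\pm\lambda u),\qquad f_\pm(u)=\psi_\pm(u)-u .$$

Then $f_+\le0\le f_-$, $f_\pm(0)=0$ and $|f_\pm'|\le2\lambda H=\xi$.

For each $z$ and each sign, the product

$$\prod_{t<T:\,Z_t=z}\frac{1\pm\lambda h(X_{t+1})}{1\pm\lambda Ph(z)}$$

is the terminal value of a positive martingale with mean one. By Markov's inequality, it exceeds $e^{\kappa m_z}$ with probability at most $e^{-\kappa m_z}$. Suppose that no product exceeds its threshold and that $C_z\ge m_z$ for all $z$. Taking logarithms and dividing by $\lambda C_z$ gives

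$$\pm\big[\widehat P\psi_\pm(h)-\psi_\pm(Ph)\big]\le2\xi .$$

Define the envelopes $U_\pm=V^*+f_\pm(h)=\min V^*+\psi_\pm(h)$. The last display implies

$$\pm\big[r+\gamma\widehat PU_\pm-Q^*-\gamma f_\pm(Ph)\big]\le2\xi.\tag{6}$$

Fix $z=(x,a)$ and let $\Delta=V^*(x)-Q^*(z)\ge0$. The Bellman equation gives

$$h(x)-Ph(z)=\Delta+r(z)-(1-\gamma)PV^*(z),$$

which is at most $\Delta+1$ in absolute value. Since $(1-\gamma)H\le1$, it follows that

$$\big|f_\pm(h(x))-\gamma f_\pm(Ph(z))\big|\le\xi(\Delta+2).\tag{7}$$

By (6) and (7), every action satisfies

$$r(z)+\gamma\widehat PU_+(z)\le U_+(x)-(1-\xi)\Delta+4\xi\le U_+(x)+4\xi .$$

An optimal action has $\Delta=0$, so it satisfies $r(z)+\gamma\widehat PU_-(z)\ge U_-(x)-4\xi$.

The empirical Bellman operator is monotone, and adding a constant to its argument adds $\gamma$ times that constant to its value. Iterating the two inequalities, and using $4\beta\xi=\epsilon$, gives

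$$U_--\epsilon\le\mathcal M\widehat Q_T\le U_++\epsilon .$$

Insert this in $\widehat Q_T=r+\gamma\widehat P\mathcal M\widehat Q_T$. By (6) and the signs of $f_\pm$, we obtain $\|\widehat Q_T-Q^*\|\le2\xi+\gamma\epsilon\le\epsilon$. ■

Lemma 8(c) bounds each $\mu(z)$ from below. For soft policies, the next lemma shows that few pairs can come close to that bound.

**Lemma 11 (A Kraft inequality for the cover time)** *Under A1 and A2, every $\rho$-soft policy satisfies*

$$\sum_{z\in\mathcal Z}(\rho/3)^{5L\mu(z)}\le2 .$$

**Proof** Consider any family of events $B_z$ such that

$$\mathbb E[\tau_0\mid B_z]\ge2L,\qquad\mathbb P(B_z\cap B_{z'})\le\mathbb P(B_z)\mathbb P(B_{z'})\quad(z\ne z').\tag{8}$$

Let $S=\sum_z\mathbf 1_{B_z}$ and $v=\mathbb ES$, so that $\mathbb ES^2\le v^2+v$. The Cauchy–Schwarz inequality and Lemma 8(a) give

$$(2Lv)^2\le\big(\mathbb E[\tau_0S]\big)^2\le2L^2(v^2+v).$$

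Hence $v\le1$. It therefore suffices to split $\mathcal Z$ into two classes, each with events satisfying (8) and $\mathbb P(B_z)\ge(\rho/3)^{5L\mu(z)}$.

Attach to each state $x$ an infinite list of independent draws from $\pi(\cdot|x)$, independently across states. Generate the trajectory by using the $j$th entry at the $j$th visit to $x$. Let $R(x,a)$ be the mean time to return to the state $x$ after taking action $a$ there. Given the list at $x$, an excursion from $x$ that begins with $a$ has mean length $R(x,a)$.

Kac's formula gives $\sum_a\mu(x,a)R(x,a)=1$. Call $z$ *light* if $\mu(z)R(z)\le1/2$, and *heavy* otherwise. Each state has at most one heavy pair.

*Light pairs.* For $z=(x,a)$, put $u=\sum_{b\ne a}\mu(x,b)$. Lemma 8(c) gives $Lu\ge1$, so $J=\lceil4Lu\rceil\le5Lu$. Let $B_z$ be the event that the first $J$ entries at $x$ differ from $a$. On $B_z$, the first $J$ excursions from $x$ end before $z$ is visited. Given $B_z$, each has mean length

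$$\frac{1-\mu(z)R(z)}u\ge\frac1{2u}.$$

Thus $\mathbb E[\tau_0\mid B_z]\ge2L$. Moreover,

$$\mathbb P(B_z)=\big(1+\mu(z)/u\big)^{-J}\ge e^{-5L\mu(z)}\ge(\rho/3)^{5L\mu(z)}.$$

Events at different states are independent. For two actions $a,a'$ at one state, the second part of (8) follows by applying

$$1-\pi(a|x)-\pi(a'|x)\le\big(1-\pi(a|x)\big)\big(1-\pi(a'|x)\big)$$

to each entry that both events constrain.

*Heavy pairs.* For $z=(x,a)$, let $b$ be the least likely other action at $x$. Then $\pi(b|x)\le1/(|\mathcal A(x)|-1)\le2/|\mathcal A(x)|$. Put $J=\lceil4L\mu(z)\rceil\le5L\mu(z)$. Let $B_z$ be the event that $a$ appears at least $J$ times in the list at $x$ before $b$ first appears. On $B_z$, at least $J$ excursions that begin with $a$ end before $(x,b)$ is visited. So $\mathbb E[\tau_0\mid B_z]\ge JR(z)\ge2L$. Moreover,

$$\mathbb P(B_z)=\left(\frac{\pi(a|x)}{\pi(a|x)+\pi(b|x)}\right)^J\ge\left(\frac{\rho}{\rho+2}\right)^J\ge(\rho/3)^{5L\mu(z)}.$$

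Heavy pairs belong to distinct states, so these events are independent. ■

**Proof of Theorem 6** (a) Every pair has $C_z\ge K(T)$. Apply Lemma 10 with $m_z=T/(4L)$, together with Lemma 8(b). The failure probability is at most

$$2ne^{-\kappa T/(4L)}+2e^{-T/(4L)}.$$

Since $\kappa\le1$ and $\kappa T/(4L)\ge\log(4n/\delta)$, this is at most $\delta$.

(b) Take $m_z=T\mu(z)/4$. By Lemma 8(c), some count falls below its $m_z$ with probability at most $2ne^{-T/(4L)}\le\delta/2$. The hypothesis on $T$ and the bound $L\mu(z)\ge1$ give

$$\kappa m_z\ge5L\mu(z)\log\frac3\rho+\log\frac8\delta .$$

By Lemma 11, $2\sum_ze^{-\kappa m_z}\le\delta/2$. Lemma 10 completes the proof. ■

### 5.1 Proof of Theorem 7: The Lower Bounds

**The MDPs.** Define

$$d=\lfloor\min(n/2,L/40)\rfloor,\quad m=d-1,\quad p=\frac1{2H},\quad q=\frac{4(1+mp)}L,\quad\eta=\frac{30\epsilon}\beta .$$

Then $d\ge\max(2,n/80)$, $p\le1/4$, $q\le1/10$ and $\eta\le1/2$.

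There are two states $x_+$ and $x_-$, each with the actions $0,\dots,m$. The trajectory starts at $x_-$.

- At $x_-$, every action has reward $0$ and moves to $x_+$ with probability $q$.
- At $x_+$, action $0$ has reward $0$ and moves to $x_-$.
- At $x_+$, action $i\ge1$ has reward $1$ and moves to $x_-$ with probability $p_i$.

In the MDP $M_0$, all $p_i$ equal $p$. For $1\le i\le m$, the MDP $M_i$ differs from $M_0$ only in that $p_i=(1-\eta)p$.

For $T^*_{\rm all}$ we use the *cyclic* policy, which plays $0,1,\dots,m,0,1,\dots$ on successive visits to each state. For $T^*_{\rm unif}$ we use the construction with $n=4$, so that $d=2$, and the uniform policy.

**Verification of A2.** We bound the time needed to try all actions at each state, from any history and in any of these MDPs.

The cyclic policy needs $d$ steps at each state. The $d$ steps at $x_+$ are preceded, in expectation, by at most $2+mp$ stays at $x_-$, each of mean length $1/q$. They therefore take expected time at most $d+L/2$.

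The $d$ steps at $x_-$ are preceded, in expectation, by at most $1+qd$ stays at $x_+$. Each stay has conditional mean length at most $\min(d,2/p)$. Since $(1+mp)\min(d,2/p)\le3d$, these steps take expected time at most $2d+12d^2/L\le2.3d$. The expected cover time is thus at most $L/2+3.3d\le L$.

The uniform policy needs three steps at a state, in expectation, to try both actions. Stays at $x_+$ have mean length at most $2$. The expected cover time is therefore at most $3(1+1/q)+9\le12+3L/4\le L$.

**Separation of the values.** Put $w=q+(1-\gamma)/\gamma$. The Bellman equation gives $V^*(x_-)=(q/w)V^*(x_+)$, and hence

$$V^*(x_+)=\frac{\beta w}{w+\min_ip_i}.$$

We have $w\ge\max(4/L,1/\beta)\ge2p$. Also $q\le8.1p$ and $(1-\gamma)/\gamma\le4p$, so $w\le12.1p$. For $i\ge1$, it follows that

$$V^*_{M_i}(x_+)-V^*_{M_0}(x_+)\ge\beta\eta\,\frac{wp}{(w+p)^2}>\frac{\beta\eta}{15}=2\epsilon.\tag{9}$$

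**Number of informative samples.** Let $C_i$ count the visits to $(x_+,i)$ in $T$ steps, and let $\bar C=\frac1m\sum_{i\ge1}C_i$. Write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation in $M_i$. The trajectory cannot leave $x_+$ more often than it enters it, so

$$\mathbb E_0C_0+mp\,\mathbb E_0\bar C\le qT .$$

Both policies have $\mathbb E_0\bar C\le\mathbb E_0C_0$. Therefore $\mathbb E_0\bar C\le qT/(1+mp)=4T/L$. Both also have $\max_{i\ge1}C_i=\lceil\bar C\rceil$. With $J=\lceil16T/L\rceil$, Markov's inequality gives

$$\mathbb P_0\Big(\max_{i\ge1}C_i>J\Big)\le\frac14.\tag{10}$$

**Change of measure.** Suppose that an estimator $Q$ has error at most $\epsilon$ with probability at least $1-\delta$ in each of $M_0,\dots,M_m$. Define

$$G=\Big\{|\mathcal MQ(x_+)-V^*_{M_0}(x_+)|\le\epsilon\ \text{ and }\ \max_{i\ge1}C_i\le J\Big\}.$$

By (9) and (10), $\mathbb P_0(G)\ge5/8$ and $\mathbb P_i(G)\le\delta$ for $i\ge1$.

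Draw the successive outcomes of every pair in advance. Then $G$ is determined by the first $J$ outcomes of each $(x_+,i)$ with $i\ge1$, and by independent randomness whose law is the same in all the MDPs. Let $\Lambda_i$ be the likelihood ratio of $M_i$ to $M_0$ for the first $J$ outcomes of $(x_+,i)$. Under $\mathbb P_0$ these ratios are independent with mean one, and $\mathbb P_i(G)=\mathbb E_0[\Lambda_i\mathbf 1_G]$. With $p'=(1-\eta)p$,

$$\mathbb E_0\Lambda_i^2=\left(1+\frac{p\eta^2}{1-p}\right)^J,\qquad\mathbb E_0\Lambda_i^{-1}=\left(1+\frac{p^2\eta^2}{p'(1-p')}\right)^J .$$

Both quantities are at most $D=\exp(3Jp\eta^2)$.

We bound $D$ from below in two ways. First, the Cauchy–Schwarz inequality gives

$$(5/8)^2\le\mathbb P_0(G)^2\le\mathbb P_1(G)\,\mathbb E_0\Lambda_1^{-1}\le\delta D,$$

so $D\ge1/(3\delta)$. Second, the average $\bar\Lambda=\frac1m\sum_i\Lambda_i$ has mean one, so

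$$\frac12\le\mathbb E_0\big[(1-\bar\Lambda)\mathbf 1_G\big]\le\frac12\,\mathbb E_0|1-\bar\Lambda|\le\frac12\sqrt{\frac{D-1}m}.$$

Hence $D\ge m+1=d$.

Put $D_0=\max\{d,1/(3\delta)\}\ge8/3$. We have shown that $J\ge\log D_0/(3p\eta^2)$, and the right side exceeds $2$. Therefore $16T/L\ge J-1\ge\log D_0/(6p\eta^2)$, that is,

$$T\ge\frac{LH\beta^2}{43200\,\epsilon^2}\log D_0 .$$

Finally, $n/\delta\le240D_0^2\le D_0^8$, so $\log D_0\ge\frac18\log(n/\delta)$. The cyclic policy gives the bound on $T^*_{\rm all}$. The uniform policy with $n=4$ gives the bound on $T^*_{\rm unif}$. ■

## 6. Conclusions and Future Work

Asynchronous SQL, as originally defined, can converge to almost the worst possible estimate. Under a stationary policy, holding back one sample per pair and round restores its reported rate. In the range of Theorem 7, the best possible rate under a bounded expected cover time has the factor $L\min(L,\beta)\beta^2$ in place of $L\beta^4$. Whether its leading term carries a factor $\log n$ depends on how the behavior policy explores.

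Three questions remain open here. First, our matching estimator is model-based, and we have not shown that an incremental method with $O(n)$ memory attains the same bounds. Second, we do not know whether the additive term $L\log n$ in Theorem 6(b) is necessary. Third, for the class of all stationary policies our bounds leave a gap between $\log(1/\delta)$ and $\log(n/\delta)$. The argument for light pairs in Lemma 11 does not use softness, so this last difficulty is confined to one action per state.
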